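\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Profile-adaptive Estimation and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation and control of linear time-varying systems over a horizon $T$, measuring performance by regret against a clairvoyant noncausal policy. Goel and Hassibi found the smallest regret bound that is proportional to the energy of the disturbance. We construct a nonlinear filter and a nonlinear controller whose bounds are never larger, and which also reflect how the energy is distributed in time. In a scalar control problem the bound falls by a factor of order $T/\log T$. If the worst-case constant is relaxed by a factor $1+\varepsilon$, a single controller comes, on every disturbance, within a factor $O(\log T+\varepsilon^{-1}\log(2/\varepsilon))$ of the minimax regret available to a designer who knows the mean-square size of the disturbance at every timestep. We show that a factor $\Omega(\log T+1/\varepsilon)$ is unavoidable, and that linear controllers can be forced to lose $\Omega((\log T/\log\log T)^2)$.
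\end{abstract}

\section{Introduction}

A controller must act before it knows which disturbances are coming. The classical responses to this difficulty are $H_2$ control, which posits a distribution for the disturbance $w$, and $H_\infty$ control, which prepares for the most costly $w$. Either design can be a poor match for the disturbance that actually occurs.

Goel and Hassibi \cite{gh} proposed to judge a causal controller by its \emph{regret}, the amount by which its cost exceeds that of a clairvoyant controller. They derived a controller with regret at most $\gamma_{opt}^2\|w\|^2$, where $\gamma_{opt}$ is as small as possible, and a filter with the analogous guarantee against the smoother.

This bound charges the same price for energy at every timestep, and the price is set by the single hardest disturbance. A designer who knew the \emph{energy profile} $(\|w_0\|^2,\ldots,\|w_{T-1}\|^2)$ could often promise much less regret, for instance when the energy arrives in a few bursts, or at times when foresight is of little use. Different profiles call for different controllers, however, and the profile is only revealed as the disturbance unfolds. We ask: can one causal controller keep the guarantee of \cite{gh} and also compete with a designer who knows the profile? We answer this question up to constant factors in its dependence on the horizon. We do the same for filtering, where the relevant profile is that of the innovations.

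\subsection{Contributions of this paper}

Call a weight sequence $\mu$ \emph{admissible} if some causal controller guarantees regret at most $\sum_t\|w_t\|^2/\mu_t$. The bound of \cite{gh} corresponds to the constant weight $\gamma_{opt}^{-2}$. Let $V(w)$ be the smallest of these bounds, with $\mu$ chosen after $w$ is seen. This is exactly the minimax regret when the profile is known in mean square (Lemma \ref{lem:benchmark}). We obtain three main results.

First, we derive a causal controller which satisfies
\[
\Reg(w)\le\sum_t\frac{\|w_t\|^2}{\gamma_{opt}^{-2}+\nu_t/\Lambda(T)},\qquad \Lambda(x)=5\bigl(1+\ln(1+2x)\bigr),
\]
simultaneously for all $\nu\ge0$ such that $\gamma_{opt}^{-2}+\nu$ is admissible. The choice $\nu=0$ gives the bound of \cite{gh}, so nothing is lost, and Section \ref{sec:example} exhibits a gain of order $T/\log T$.

Second, for each $\varepsilon\in(0,1]$ we derive a causal controller with
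\[
\Reg(w)\le\min\Bigl\{(1+\varepsilon)\gamma_{opt}^2\|w\|^2,\ \ O\bigl(\log T+\varepsilon^{-1}\log(2/\varepsilon)\bigr)\,V(w)\Bigr\}.
\]
The constants are absolute, there is no additive term, and no stability or boundedness assumption is made. Both results have counterparts for filters (Theorems \ref{thm:est} and \ref{thm:ctrl}).

Third, we prove that the terms $\log T$ and $1/\varepsilon$ are both necessary, and that linear policies cannot attain the rate $\log T$ (Theorem \ref{thm:lower}). Thus linear controllers suffice for each weight separately, but not for all weights at once. Our algorithms are more expensive than the linear-time algorithms of \cite{gh}, since they solve convex programs at every timestep.

\subsection{Related work}

The closest works are \cite{gh} and its refinements. For time-invariant systems, regret-optimal control and filtering were reduced to Nehari problems in \cite{sglh,sh}, and \cite{sglh} shows that nonlinear controllers cannot improve $\gamma_{opt}$. Sabag, Lale and Hassibi \cite{slh} allow a general quadratic weight on the disturbance, which covers the competitive ratio of \cite{comp}. Didier, Sieber and Zeilinger \cite{dsz} use semidefinite programming to improve the bound of \cite{gh} when pointwise bounds on the disturbance are known. Distributional ambiguity is treated in \cite{khmh}. In these works the weight or uncertainty set is an input to the design. We know of no earlier policy that competes with the best time-varying weight in hindsight at the optimal rate.

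Another line of work bounds regret against a parametric class of policies, with additive terms that grow with $T$ \cite{abhks,fs}; see \cite{gash} for its relation to the competitive ratio. Sparse disturbances are studied in \cite{ps}. For regret against a causal controller that knows the disturbance law, Fiechtner and Blanchet \cite{fb} show that affine policies can be suboptimal, by an amount that vanishes for long horizons under their assumptions.

Our method builds on several known ideas. Acting as though the least favorable continuation of the disturbance will occur is the certainty equivalence principle of $H_\infty$ theory \cite{bb,hsk}. Non-quadratic convex potentials were brought into that theory in \cite{kwh,ah,hgh}. Penalties defined by minimizing over a convex set of weights appear in structured sparsity \cite{mmp}, and paying a logarithm for curvature is familiar from mirror descent \cite{kwh,sst}. The new ingredient is a potential whose curvature is itself given by an admissible weight at every point (Lemma \ref{lem:convex}).

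\section{Preliminaries}

Time runs over $t=0,\ldots,T-1$, all system matrices are known, and $x_0=0$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. A policy is \emph{causal} if its output at time $t$ is a function of its inputs up to and including time $t$; it need not be linear. A linear operator is causal if it is block lower-triangular. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

In the estimation setting,
\[
x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+v_t,\qquad s_t=L_tx_t,
\]
where $u$ and $v$ are disturbances. In operator form, $y=\mathcal Hu+v$ and $s=\mathcal Lu$. A filter maps $y$ causally to an estimate $\hat s$ and incurs the error $\|\hat s-s\|^2$.

In the control setting,
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad x_t\in\mathbb R^n .
\]
A controller maps $w$ causally to $u$ and incurs the cost $\sum_t(x_t^\top Q_tx_t+u_t^\top R_tu_t)$, where $Q_t\succeq0$ and $R_t\succ0$.

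\subsection{The noncausal estimator and the noncausal controller}

The noncausal estimator is $\hat s_{nc}=\mathcal L\mathcal H^*(I+\mathcal H\mathcal H^*)^{-1}y$, and the regret of a filter is $\|\hat s-s\|^2-\|\hat s_{nc}-s\|^2$. The noncausal controller minimizes the cost with knowledge of all of $w$, and the regret of a controller is its excess over this minimum. The result we strengthen is the following.

\begin{theorem}[Theorems 3 and 4 in \cite{gh}]\label{thm:gh}
In each setting, let $\gamma_{opt}^2$ be the infimum over causal linear policies of the worst-case ratio of regret to disturbance energy. There is a causal linear filter with regret at most $\gamma_{opt}^2(\|u\|^2+\|v\|^2)$, and a causal linear controller with regret at most $\gamma_{opt}^2\|w\|^2$.
\end{theorem}

We assume $\gamma_{opt}>0$, since otherwise there is no regret to reduce.

\subsection{Causal approximation}

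Both settings will be reduced to a time-varying Nehari problem.

\begin{problem}[Causal approximation]\label{prob:approx}
Given a nonzero, strictly block upper-triangular operator $\N$, choose $z$ as a causal function of $w$ so as to make $\Loss(w)=\|z-\N w\|^2$ small.
\end{problem}

The loss is convex in $z$, so randomization does not help and we consider deterministic policies. Let $\Gamma_t$ be the operator obtained from $\N$ by keeping the blocks $(i,j)$ with $i<t\le j$ and zeroing the rest, and set $\gamma_*=\max_t\|\Gamma_t\|$. Let $J$ index the nonzero block columns of $\N$.

For $\mu\in[0,\infty)^J$, let $D_\mu$ be block-diagonal, with blocks $\mu_jI$ for $j\in J$ and zero elsewhere. We say that $\mu$ is \emph{admissible} if $\Gamma_tD_\mu\Gamma_t^*\preceq I$ for all $t$, or equivalently if
\begin{equation}\label{eq:adm}
\|\Gamma_td\|^2\le\sum_{j\in J}\frac{\|d_j\|^2}{\mu_j}\qquad\text{for all }t\text{ and }d.
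\end{equation}
The set $\W$ of admissible weights is compact and convex. It contains $\gamma_*^{-2}\one$, and decreasing a coordinate of an admissible weight toward zero keeps it admissible. Define
\[
V(w)=\min_{\mu\in\W}\sum_{j\in J}\frac{\|w_j\|^2}{\mu_j},\qquad \rho(w)=\frac{\gamma_*^2\|w\|^2}{V(w)}\ge1,
\]
with $\rho(w)=\infty$ if $V(w)=0$. The function $V$ depends only on the profile of $w$ and is nondecreasing in each $\|w_j\|$. The next lemma, which follows from classical duality results, explains why it is the natural benchmark.

\begin{lemma}\label{lem:benchmark}
\begin{enumerate}
\item[(a)] A positive weight $\mu$ is admissible if and only if some causal policy guarantees $\Loss(w)\le\sum_{j\in J}\|w_j\|^2/\mu_j$, and in that case a linear policy does. The least $\gamma$ for which a causal policy guarantees $\Loss(w)\le\gamma^2\|w\|^2$ is $\gamma_*$.
\item[(b)] We have $V(w)=\inf\sup\mathbb E\,\Loss(\tilde w)$. The infimum is over measurable causal policies, and the supremum is over random sequences $\tilde w$ with $\mathbb E\|\tilde w_t\|^2\le\|w_t\|^2$ for all $t$.
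\item[(c)] If a measurable causal policy guarantees $\Loss(w)\le\Psi(\|w_0\|^2,\ldots,\|w_{T-1}\|^2)$ for a continuous concave function $\Psi$, then this bound is at least $V(w)$ for every $w$.
\end{enumerate}
\end{lemma}
\begin{proof} Deferred to Section \ref{app:benchmark}. \end{proof}

Part (c) covers weighted energy bounds, bounds proportional to $(\sum_t\|w_t\|^q)^{2/q}$ with $1\le q\le2$, and their sums and minima. A solution of the following problem therefore competes with all attainable bounds of these types.

\begin{problem}[Profile-adaptive approximation with factor $C$]\label{prob:adapt}
Find one causal policy such that $\Loss(w)\le C\,V(w)$ for all $w$.
\end{problem}

\section{Profile-adaptive approximation}

Our approach is to reserve a constant weight, which secures the worst-case bound, and to reallocate the remaining weight at every timestep. Fix a level $\gamma\in[\gamma_*,\infty]$ and define
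\[
\delta=1-\gamma_*^2/\gamma^2,\qquad \W_\gamma=\{\nu\in[0,\infty)^J:\ \gamma^{-2}\one+\nu\in\W\}.
\]
The set $\W_\gamma$ is compact and convex. It contains $\delta\W$, because $\gamma^{-2}\one+\delta\mu=(1-\delta)\gamma_*^{-2}\one+\delta\mu$.

Let $\bar\nu_j=\max_{\nu\in\W_\gamma}\nu_j$. The vector $\bar\nu/T$ is a convex combination of $0$ and of points of $\W_\gamma$ on the coordinate axes. Hence the reference weight
\[
\omega=\frac{\delta}{2\gamma_*^2}\one+\frac{\bar\nu}{2T}
\]
lies in $\W_\gamma$, and every $\nu\in\W_\gamma$ satisfies $\nu_j\le2T\omega_j$. If $\omega_j=0$, then $\gamma=\gamma_*$ and $\nu_j=0$ throughout $\W_\gamma$.

We obtain curvature by passing the weights through a slightly concave function. Define
\[
h(x)=\frac15\int_0^x\frac{dy}{1+\ln(1+y)},\qquad g_j(x)=\gamma^{-2}+\omega_j\,h(x/\omega_j),\qquad \Phi(w,\nu)=\sum_{j\in J}\frac{\|w_j\|^2}{g_j(\nu_j)},
\]
with $g_j=\gamma^{-2}$ when $\omega_j=0$.

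The \emph{adaptive policy at level $\gamma$} acts as follows. At time $t$ it minimizes
\begin{equation}\label{eq:program}
F_t(\hat w,\nu)=\Phi(\hat w,\nu)-\sum_{i<t}\|z_i-(\N\hat w)_i\|^2
\end{equation}
over all $\nu\in\W_\gamma$ and all sequences $\hat w$ that agree with $w$ at times $0,\ldots,t$. It takes the minimizer of least norm and outputs $z_t=(\N\hat w)_t$. Although (\ref{eq:program}) subtracts a convex term, we will see that it is a convex program. We obtain the following theorem.

\begin{theorem}\label{thm:main}
For every $\gamma\in[\gamma_*,\infty]$, the program (\ref{eq:program}) is convex and attains its minimum. For every $w$, the adaptive policy at level $\gamma$ satisfies
\begin{equation}\label{eq:main}
\Loss(w)\le\min_{\nu\in\W_\gamma}\ \sum_{j\in J}\frac{\|w_j\|^2}{\gamma^{-2}+\nu_j/\Lambda(T)} .
\end{equation}
In particular, $\Loss(w)\le\gamma^2\|w\|^2$ when $\gamma$ is finite. If $\gamma>\gamma_*$, then also
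\begin{equation}\label{eq:entropy}
\Loss(w)\le\delta^{-1}\Lambda\bigl(\min\{T,\rho(w)\}\bigr)\,V(w).
\end{equation}
\end{theorem}
\begin{proof} Deferred to Section \ref{app:main}. \end{proof}

At $\gamma=\infty$ this solves Problem \ref{prob:adapt} with $C=\Lambda(T)$. The bound involving $\rho$ does not depend on the horizon: if knowing the profile is worth a factor $\rho$, the policy recovers all of that factor except $O(\log 2\rho)$.

At $\gamma^2=(1+\varepsilon)\gamma_*^2$, the factor in (\ref{eq:entropy}) is of order $\varepsilon^{-1}\log T$. We can turn this product into a sum by splitting the disturbance online between two adaptive policies at different levels.

\begin{theorem}\label{thm:both}
Let $\varepsilon\in(0,1]$ and $K=(375/\varepsilon^2)^2$, and set
\[
C_{T,\varepsilon}=2\Lambda(T)+8\Lambda(K)/\varepsilon=O\bigl(\log T+\varepsilon^{-1}\log(2/\varepsilon)\bigr).
\]
There is a causal policy such that $\Loss(w)\le\min\{(1+\varepsilon)\gamma_*^2\|w\|^2,\ C_{T,\varepsilon}V(w)\}$ for all $w$.
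\end{theorem}
\begin{proof} Deferred to Section \ref{app:both}. \end{proof}

\section{Profile-adaptive estimation}

We reduce filtering to Problem \ref{prob:approx} by the change of variables used in \cite{gh,sh}, written so that it also applies to nonlinear filters. Let $\Delta$ be causal with $\Delta\Delta^*=I+\mathcal H\mathcal H^*$, and define
\[
e=\Delta^{-1}(\mathcal Hu+v),\qquad a=(I+\mathcal H^*\mathcal H)^{-1/2}(u-\mathcal H^*v),\qquad \mathcal M=\mathcal L(I+\mathcal H^*\mathcal H)^{-1/2}.
\]
Here $e$ is the sequence of normalized Kalman innovations, and $a$ is the part of the disturbance that leaves no trace in $y$. The map $(u,v)\mapsto(a,e)$ is orthogonal, so
\[
\|a\|^2+\|e\|^2=\|u\|^2+\|v\|^2 .
\]
Moreover, $s-\hat s_{nc}=\mathcal Ma$.

Let $\mathcal S$ be causal with $\mathcal S^*\mathcal S=I+\gamma_{opt}^{-2}\mathcal M\mathcal M^*$. Writing $r=\hat s-\hat s_{nc}$ and completing the square in $a$, we find
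\begin{equation}\label{eq:estid}
\Reg=\|r\|^2-2\langle\mathcal M^*r,a\rangle=\gamma_{opt}^2\|a\|^2+\|\mathcal Sr\|^2-\|\gamma_{opt}a+\gamma_{opt}^{-1}\mathcal M^*r\|^2 .
\end{equation}
Decompose $\mathcal S\mathcal L\mathcal H^*\Delta^{-*}=\mathcal C+\N$, where $\mathcal C$ is causal and $\N$ is strictly upper-triangular. The relation $\hat s=\mathcal S^{-1}(z+\mathcal Ce)$ puts causal filters in bijection with causal maps $e\mapsto z$, and
\[
\|\mathcal Sr\|^2=\|z-\N e\|^2=\Loss(e).
\]
Thus $\Reg\le\gamma_{opt}^2\|a\|^2+\Loss(e)$. Since $r$ depends only on $e$, for each $e$ there is an $a$ that gives equality. The filter of Theorem \ref{thm:gh} therefore has $\Loss(e)\le\gamma_{opt}^2\|e\|^2$, and Lemma \ref{lem:benchmark}(a) gives $\gamma_*\le\gamma_{opt}$. Applying Theorem \ref{thm:main} at levels $\gamma_{opt}$ and $\infty$, and then Theorem \ref{thm:both}, proves the following.

\begin{theorem}\label{thm:est}
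Define $J$, $\W_\gamma$ and $V$ from the operator $\N$ above. Each of the following bounds is achieved, for all $u$ and $v$, by a causal filter:
\begin{align*}
\Reg&\le\gamma_{opt}^2\|a\|^2+\min_{\nu\in\W_{\gamma_{opt}}}\sum_{j\in J}\frac{\|e_j\|^2}{\gamma_{opt}^{-2}+\nu_j/\Lambda(T)}\ \le\ \gamma_{opt}^2(\|u\|^2+\|v\|^2),\\
\Reg&\le\gamma_{opt}^2\|a\|^2+\Lambda\bigl(\min\{T,\rho(e)\}\bigr)V(e),\\
\Reg&\le\gamma_{opt}^2\|a\|^2+\min\bigl\{(1+\varepsilon)\gamma_{opt}^2\|e\|^2,\ C_{T,\varepsilon}V(e)\bigr\}.
\end{align*}
In the last bound, $\varepsilon\in(0,1]$ is fixed in advance.
\end{theorem}

\section{Profile-adaptive control}

We now turn to control, where the reduction can be written in state-space form. We use the description of the noncausal controller from \cite{power,fs}. Starting from $P_T=0$ and $\lambda_T=0$, define
\begin{align*}
\Sigma_t&=R_t+B_{u,t}^\top P_{t+1}B_{u,t}, &\tilde A_t&=A_t-B_{u,t}\Sigma_t^{-1}B_{u,t}^\top P_{t+1}A_t,\\
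P_t&=Q_t+A_t^\top P_{t+1}\tilde A_t, &\lambda_t&=\tilde A_t^\top(P_{t+1}B_{w,t}w_t+\lambda_{t+1}).
\end{align*}
The noncausal cost-to-go from state $x$ at time $t$ is $x^\top P_tx+2\lambda_t^\top x$, plus a term independent of $x$. Completing the square in $u_t$ in the Bellman equation and summing over $t$ shows that every controller has $\Reg(w)=\|z-\N w\|^2$, where
\[
z_t=\Sigma_t^{1/2}u_t+\Sigma_t^{-1/2}B_{u,t}^\top P_{t+1}(A_tx_t+B_{w,t}w_t),\qquad (\N w)_t=-\Sigma_t^{-1/2}B_{u,t}^\top\lambda_{t+1}.
\]
The operator $\N$ is strictly upper-triangular, and $u$ is causal in $w$ exactly when $z$ is. Control is therefore an instance of Problem \ref{prob:approx}, and $\gamma_{opt}=\gamma_*$ by Lemma \ref{lem:benchmark}(a).

Admissibility can be tested with $n\times n$ matrices. Starting from $Z_0=0$ and $\Pi_T=0$, and taking $\mu_t=0$ for $t\notin J$, define
\[
Z_{t+1}=\tilde A_tZ_t\tilde A_t^\top+B_{u,t}\Sigma_t^{-1}B_{u,t}^\top,\qquad
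\Pi_t=\tilde A_t^\top\bigl(\Pi_{t+1}+\mu_tP_{t+1}B_{w,t}B_{w,t}^\top P_{t+1}\bigr)\tilde A_t .
\]
Then $\|\Gamma_tw\|^2=\lambda_t^\top Z_t\lambda_t$, and $\Pi_t$ is the $D_\mu$-weighted Gramian of the map $w\mapsto\lambda_t$. Hence $\mu$ is admissible if and only if $Z_t^{1/2}\Pi_tZ_t^{1/2}\preceq I$ for all $t$. Theorems \ref{thm:main} and \ref{thm:both} now give our main result on control.

\begin{theorem}\label{thm:ctrl}
Consider the controller
\[
u_t=-\Sigma_t^{-1}B_{u,t}^\top\bigl(P_{t+1}(A_tx_t+B_{w,t}w_t)+\hat\lambda_{t+1}\bigr),
\]
where $\hat\lambda_{t+1}$ is the value of $\lambda_{t+1}$ on the sequence $\hat w$ selected by (\ref{eq:program}) at time $t$. At level $\gamma_{opt}$ it satisfies, for all $w$,
\begin{equation}\label{eq:ctrl}
\Reg(w)\le\min_{\nu\in\W_{\gamma_{opt}}}\sum_{j\in J}\frac{\|w_j\|^2}{\gamma_{opt}^{-2}+\nu_j/\Lambda(T)}\ \le\ \gamma_{opt}^2\|w\|^2 .
\end{equation}
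At level $\infty$ it satisfies $\Reg(w)\le\Lambda(\min\{T,\rho(w)\})V(w)$. Furthermore, for each $\varepsilon\in(0,1]$ there is a causal controller such that, for all $w$,
\[
\Reg(w)\le\min\bigl\{(1+\varepsilon)\gamma_{opt}^2\|w\|^2,\ C_{T,\varepsilon}V(w)\bigr\}.
\]
\end{theorem}

Predictions and delay fit the same framework. With $k$ predictions, we absorb the first $k$ block superdiagonals of $\N$ into $z$ and shift the index of $w$ by $k$. With actuation delay, we first apply the state augmentation of \cite{gh}, which leaves $w$ unchanged.

\section{Lower bounds}

We next show that the losses in these theorems are inherent. The idea is to let the timing of the disturbances carry information. A designer who knows the profile has this information from the start, whereas a causal policy receives it too late.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold. All the control systems have scalar $u_t$ and $w_t$.
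\begin{enumerate}
\item[(a)] For every sufficiently large $T$, there is a system in which every causal controller has $\Reg(w)\ge c\,(\ln T)\,V(w)>0$ for some $w$.
\item[(b)] For every sufficiently large $T$, there is a system in which every affine causal controller has $\Reg(w)\ge c\,(\ln T/\ln\ln T)^2\,V(w)>0$ for some $w$.
\item[(c)] For every $T\ge4$ and $\varepsilon\in(0,1/16]$, there is a system in which every causal controller that guarantees $\Reg\le(1+\varepsilon)\gamma_{opt}^2\|w\|^2$ has $\Reg(w)\ge V(w)/(64\varepsilon)>0$ for some $w$.
\end{enumerate}
Parts (a) and (b) also hold for filters, with $V(e)$ in place of $V(w)$, on disturbances for which $a=0$.
\end{theorem}
\begin{proof} Deferred to Section \ref{app:lower}. \end{proof}

Parts (a) and (c) show that $C_{T,\varepsilon}$ has the optimal order, except possibly for the factor $\log(2/\varepsilon)$ in its second term. Part (b) rules out the rate $\log T$ for every linear design, whatever weight it uses. Part (c) shows that the slack $\varepsilon$ cannot be dropped: for controllers that attain $\gamma_{opt}$ exactly, including that of \cite{gh}, the ratio of regret to $V$ is unbounded over systems with $T=4$.

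\section{An example}\label{sec:example}

Consider the integrator $x_{t+1}=x_t+u_t+w_t$ with cost $x_{T-1}^2+\sum_tu_t^2$ and $T\ge64$. Here $P_t=1/(T-t)$ for $t<T$, and
\[
\|\Gamma_tw\|^2=\frac{t}{T(T-t)}\Bigl(\sum_{j=t}^{T-2}w_j\Bigr)^2 .
\]
A weight is therefore admissible if and only if $\frac{t}{T(T-t)}\sum_{j=t}^{T-2}\mu_j\le1$ for $1\le t\le T-2$. Taking $t=T-8$ shows that $\gamma_{opt}^2\ge3/4$, so the bound of Theorem \ref{thm:gh} is at least $\frac34\|w\|^2$.

Suppose that $w$ is nonzero at only $k$ times, all in $[1,T/2]$. Put $\nu_j=T/(3k)$ at those times and $\nu_j=0$ elsewhere. The constraints with $t>T/2$ do not involve $\nu$. In the remaining constraints, $\gamma_{opt}^{-2}\one$ contributes at most $2/3$ and $\nu$ contributes at most $1/3$. Hence $\nu\in\W_{\gamma_{opt}}$, and (\ref{eq:ctrl}) gives
\[
\Reg(w)\le\frac{3k\,\Lambda(T)}{T}\,\|w\|^2 .
\]
The controller is not told $k$, the times or the amplitudes, and it keeps the bound $\gamma_{opt}^2\|w\|^2$ on every other disturbance.

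\section{Conclusion}

We have shown that the energy bounds of regret-optimal estimation and control can be replaced by bounds that are never larger and that depend on the profile of the disturbance. The price of not knowing the profile is $\Theta(\log T)$ in the worst case over systems, and attaining this rate requires nonlinear policies.

Several questions remain open. First, we do not know whether the factor $\log(2/\varepsilon)$ in Theorem \ref{thm:both} is needed. Second, our lower bounds in $T$ use systems whose state dimension grows with $T$, and we have not determined the optimal dependence on that dimension. Third, we have assumed that (\ref{eq:program}) is solved exactly. A recursive approximation with the same guarantee would be useful in practice.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:benchmark}}\label{app:benchmark}

(a) A policy with either guarantee must output $z=0$ when $w=0$. If $d$ vanishes before time $t$, causality then forces $z_i=0$ for $i<t$, so $\Loss(d)\ge\|\Gamma_td\|^2$. Since $\Gamma_t$ ignores the blocks before time $t$, this proves that (\ref{eq:adm}) and $\gamma\ge\gamma_*$, respectively, are necessary.

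For sufficiency we use Arveson's distance formula \cite{arveson}: the distance in operator norm from a block matrix to the block lower-triangular matrices is the largest norm of its corners $\{(i,j):i<t\le j\}$. If $\mu$ is positive and admissible, the formula yields a causal $\mathcal K$ with $\|\mathcal K-\N D_\mu^{1/2}\|\le1$. The policy $z=\mathcal K(D_\mu^{1/2})^\dagger w$ then has the required guarantee. The choice $\mu=\gamma_*^{-2}\one$ attains $\gamma_*$.

(b) Mixing any $\mu\in\W$ with a small amount of $\gamma_*^{-2}\one$ shows that $V(w)$ is also the infimum over positive admissible weights. By (a), the minimax value is at most $V(w)$.

For the reverse inequality, substitute $\theta_j=1/\mu_j$. Then $V(w)$ is the infimum of $\sum_{j\in J}\theta_j\|w_j\|^2$ subject to the following constraints: for each $t$, we have $D_\theta\succeq\Gamma_t^*\Gamma_t$ on the sequences supported in $J\cap[t,T)$. These constraints already force $\theta>0$. This semidefinite program is strictly feasible and bounded below, so its dual attains the same value. Thus there are matrices $X_t\succeq0$, supported on $J\cap[t,T)$, with
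\[
\sum_t\operatorname{tr}(X_t)_{jj}=\|w_j\|^2\quad(j\in J),\qquad \sum_t\operatorname{tr}(\Gamma_tX_t\Gamma_t^*)=V(w).
\]
Draw independent centered Gaussian sequences $d^t$ with covariances $X_t$. Let $\tilde w$ equal $\sum_td^t$ on $J$ and equal $w$ off $J$, so that $\mathbb E\|\tilde w_j\|^2=\|w_j\|^2$ for every $j$. Under any causal policy, $z_i$ is a function of $d^0,\ldots,d^i$. Therefore
\[
\mathbb E\|z_i-(\N\tilde w)_i\|^2\ge\sum_{t>i}\mathbb E\|(\N d^t)_i\|^2 .
\]
Summing over $i$ gives $\mathbb E\,\Loss(\tilde w)\ge\sum_t\mathbb E\|\Gamma_td^t\|^2=V(w)$.

(c) Apply the guarantee to the same $\tilde w$, take expectations, and use Jensen's inequality. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $J_+=\{j\in J:\omega_j>0\}$ and $G_t(w,\nu)=\Phi(w,\nu)-\|\Gamma_tw\|^2$, where $w$ is arbitrary and $\nu\in\W_\gamma$.

\begin{lemma}\label{lem:convex}
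Each $G_t$ is jointly convex and lower semicontinuous. Moreover, there is $c_0>0$ such that $G_t(w,\nu)\ge c_0\sum_{j\in J_+}\|w_j\|^2$ for all $w$ and $\nu$.
\end{lemma}

\begin{proof}
Lower semicontinuity holds term by term. For $\nu\in\W_\gamma$ define
\[
m(\nu)=\gamma^{-2}\one+\tfrac35\nu+\tfrac25\omega .
\]
This weight is positive, and it is admissible because $\W_\gamma$ is convex. From the definition of $h$ we have $h'>0$, $h''<0$ and
\begin{equation}\label{eq:h}
\frac{x}{5(1+\ln(1+x))}\le h(x)\le\frac x5,\qquad \frac{2h'(x)^2}{|h''(x)|}=\frac{2(1+x)}5 .
\end{equation}
Fix $j\in J_+$, and write $g,g',g''$ for $g_j$ and its derivatives at $\nu_j$. By (\ref{eq:h}),
\begin{equation}\label{eq:key}
g+\frac{2g'^2}{|g''|}\le\gamma^{-2}+\frac{\nu_j}5+\frac{2(\omega_j+\nu_j)}5=m_j(\nu).
\end{equation}

Suppose first that all $g_j(\nu_j)$ are positive, and differentiate twice along a segment with direction $(d,\eta)$. With $\zeta=\eta_jw_j/g$, the second derivative of $\|w_j\|^2/g_j(\nu_j)$ is
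\[
\varphi_j=\frac2g\|d_j-g'\zeta\|^2+|g''|\,\|\zeta\|^2 .
\]
The triangle and Cauchy--Schwarz inequalities, followed by (\ref{eq:key}), give
\[
\|d_j\|^2\le\bigl(\|d_j-g'\zeta\|+g'\|\zeta\|\bigr)^2\le\Bigl(\frac g2+\frac{g'^2}{|g''|}\Bigr)\varphi_j\le\frac{m_j(\nu)}2\,\varphi_j .
\]
For $j\in J\setminus J_+$ we have $g_j=m_j=\gamma^{-2}$, so the second derivative of the $j$th term is exactly $2\|d_j\|^2/m_j$. The second derivative of $G_t$ is therefore at least
\[
2\sum_{j\in J}\frac{\|d_j\|^2}{m_j(\nu)}-2\|\Gamma_td\|^2,
\]
which is nonnegative by (\ref{eq:adm}).

This proves convexity when $\gamma<\infty$, and on the set $\{\nu>0\}$ when $\gamma=\infty$. In the latter case $\omega>0$, and $G_t$ is the pointwise limit as $\tau\downarrow0$ of the convex functions $G_t(w,(1-\tau)\nu+\tau\omega)$. So it is convex everywhere.

Finally, (\ref{eq:adm}) gives $G_t(w,\nu)\ge\sum_{j\in J_+}(\|w_j\|^2/g_j-\|w_j\|^2/m_j)$. For $j\in J_+$ we have $m_j-g_j\ge2\omega_j/5$, and $m_j$ is bounded on $\W_\gamma$. This yields $c_0$.
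\end{proof}

Fix the true disturbance $w$. Let $\Omega_t$ be the set of pairs $(\hat w,\nu)$ with $\nu\in\W_\gamma$ and $\hat w_i=w_i$ for all $i<t$. At time $t$ the policy minimizes $F_t$ over $\Omega_{t+1}\subseteq\Omega_t$. On $\Omega_t$, the sum in (\ref{eq:program}) equals $\|\Gamma_t\hat w\|^2$ plus an affine function of $\hat w$. By Lemma \ref{lem:convex}, $F_t$ is convex on $\Omega_t$.

We prove by induction that
\begin{equation}\label{eq:inv}
F_t\ge0\quad\text{on }\Omega_t,\qquad t=0,\ldots,T.
\end{equation}
This holds for $t=0$ because $F_0=\Phi$. Assume it holds for some $t<T$.

\emph{The minimum is attained.} On $\Omega_{t+1}$ write $\hat w=w^0+d$, where $w^0=(w_0,\ldots,w_t,0,\ldots,0)$ and $d$ is supported after time $t$. Then
\[
F_t=\Phi(w^0,\nu)+G_t(d,\nu)+(\text{an affine function of }d).
\]
Split $d$ into its blocks $d'$ in $J_+$ and its other blocks $d''$. The terms involving $d''$ form a quadratic polynomial in $(d',d'')$ that does not involve $\nu$. By (\ref{eq:inv}) at $\nu=\omega$, where $\Phi$ is finite, this polynomial is bounded below in $d''$ for each $d'$. It therefore has a minimizer $d''$ that is affine in $d'$. After this substitution, Lemma \ref{lem:convex} gives $F_t\ge c_0\|d'\|^2-c_1(1+\|d'\|)$ for some $c_1$, uniformly in $\nu$. Lower semicontinuity and compactness of $\W_\gamma$ now show that the minimum is attained and finite.

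\emph{The action preserves the invariant.} Let $p^*=(w^*,\nu^*)$ be the selected minimizer, so that $z_t=(\N w^*)_t$. Take any $p=(\hat w,\nu)\in\Omega_{t+1}$. Set $p_\tau=(1-\tau)p^*+\tau p$ and $\kappa=\|(\N(\hat w-w^*))_t\|^2$. Our choice of $z_t$ gives $F_{t+1}(p_\tau)=F_t(p_\tau)-\tau^2\kappa$. Using first the minimality of $p^*$ and then the convexity of $F_{t+1}$ on $\Omega_{t+1}$, we obtain, for $0<\tau<1$,
\[
F_t(p^*)-\tau^2\kappa\le F_{t+1}(p_\tau)\le(1-\tau)F_t(p^*)+\tau F_{t+1}(p).
\]
Hence $F_{t+1}(p)\ge F_t(p^*)-\tau\kappa$. Letting $\tau\downarrow0$ gives $F_{t+1}(p)\ge F_t(p^*)\ge0$, which completes the induction.

\emph{The bounds.} At $t=T$, the invariant says that $\Loss(w)\le\Phi(w,\nu)$ for every $\nu\in\W_\gamma$. Since $\nu_j\le2T\omega_j$, (\ref{eq:h}) gives $g_j(\nu_j)\ge\gamma^{-2}+\nu_j/\Lambda(T)$. This proves (\ref{eq:main}).

Now let $\delta>0$, let $\mu$ attain $V(w)$, and take $\nu=\delta\mu$. Then (\ref{eq:main}) gives $\Loss(w)\le\delta^{-1}\Lambda(T)V(w)$, which also settles the case $V(w)=0$. If $V(w)>0$, we use in addition that $\nu_j/\omega_j\le2\gamma_*^2\mu_j$. Summing over those $j\in J$ with $w_j\neq0$, we get
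\[
\Loss(w)\le\frac1\delta\sum_j\frac{\|w_j\|^2}{\mu_j}\Lambda(\gamma_*^2\mu_j)\le\frac{V(w)}\delta\,\Lambda\Bigl(\frac{\gamma_*^2\|w\|^2}{V(w)}\Bigr).
\]
The last step is Jensen's inequality for the increasing concave function $\Lambda$, with probabilities $\|w_j\|^2/(\mu_jV(w))$. This proves (\ref{eq:entropy}). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:both}}\label{app:both}

Write $E(w)=\gamma_*^2\|w\|^2$ and $\psi(x,y)=x\Lambda(y/x)$, with $\psi(0,y)=0$. The function $\psi$ is nondecreasing in each argument, since $\Lambda$ is positive, increasing and concave. By (\ref{eq:entropy}), an adaptive policy with $\delta>0$ has loss at most $\delta^{-1}\psi(V(w),E(w))$.

Let $w_{0:t}$ denote $w$ with the blocks after time $t$ set to zero. Split $w=w'+w''$ causally by setting
\[
(w'_t,w''_t)=\begin{cases}(w_t,0)&\text{if }E(w_{0:t})\le K\,V(w_{0:t}),\\(0,w_t)&\text{otherwise.}\end{cases}
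\]
If $t$ is the last time at which the first case occurs, then $E(w')\le E(w_{0:t})\le KV(w_{0:t})$. If $t$ is the last time at which the second occurs, then $V(w'')\le V(w_{0:t})\le E(w_{0:t})/K$. By monotonicity of $V$ and $E$,
\[
E(w')\le K\,V(w),\qquad V(w'')\le E(w)/K .
\]
If one of the cases never occurs, the corresponding inequality is trivial.

Run the adaptive policy with $\gamma^2=(1+\varepsilon/3)\gamma_*^2$ on $w'$; for this level, $\delta\ge\varepsilon/4$. Run the adaptive policy with $\gamma=\infty$ on $w''$, and output the sum of the two outputs. If $\ell'$ and $\ell''$ are the two losses, then $\Loss(w)\le(\sqrt{\ell'}+\sqrt{\ell''})^2$.

For the energy bound, we have $\ell'\le(1+\varepsilon/3)E(w)$. The inequality $\ln(1+x)\le\sqrt x$ gives $\Lambda(K)\le15\sqrt K$, so
\[
\ell''\le\psi\bigl(E(w)/K,E(w)\bigr)=\frac{\Lambda(K)}KE(w)\le\frac{\varepsilon^2}{25}E(w).
\]
It remains to note that $(\sqrt{1+\varepsilon/3}+\varepsilon/5)^2\le1+\varepsilon$ for $\varepsilon\le1$.

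For the other bound, we have
\[
\ell'\le\frac4\varepsilon\,\psi\bigl(V(w),KV(w)\bigr)=\frac{4\Lambda(K)}\varepsilon V(w),\qquad \ell''\le\Lambda(T)V(w).
\]
Hence $\Loss(w)\le2\ell'+2\ell''\le C_{T,\varepsilon}V(w)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Realizing a matrix.} Let $N$ be a strictly upper-triangular scalar matrix, padded with zeros to size $n=T-1$, and let $\iota_0,\ldots,\iota_{n-1}$ be the standard basis of $\mathbb R^n$. Take $A_t=I$ and $R_t=1$. Take $B_{u,t}=\iota_t$ and $B_{w,t}=-\sqrt2N\iota_t$ for $t<n$, and let both be zero for $t=n$. Let $Q_{T-1}=I$ and let all other $Q_t$ be zero. The last action and the last disturbance affect no state cost, so we set the former to zero and drop both. The cost is then
\[
\|u-\sqrt2Nw\|^2+\|u\|^2=\|\sqrt2u-Nw\|^2+\|Nw\|^2 .
\]
The regret is thus $\|z-Nw\|^2$ with $z=\sqrt2u$, and it suffices to prove the lower bounds for Problem \ref{prob:approx}.

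\emph{A matrix with small corners and large row sums.} Let $q\ge k\ge3$ and $S=q^{k+1}$. Index rows and columns by strings $i=(i_1,\ldots,i_{k+1})\in\{0,\ldots,q-1\}^{k+1}$, in lexicographic order. For $1\le\ell\le k$, define
\[
(\Theta_\ell)_{ij}=\begin{cases}1/q&\text{if }j_\ell=i_\ell+1\text{ and }i_r=j_r\text{ for all }r\notin\{\ell,\ell+1\},\\0&\text{otherwise.}\end{cases}
\]
This is a tensor product of a shift in digit $\ell$, an average in digit $\ell+1$, and identities, so $\|\Theta_\ell\|\le1$. The matrix $\Theta=\sum_\ell\Theta_\ell$ is strictly upper-triangular. Its row sums $\sigma_i=\#\{\ell\le k:i_\ell<q-1\}$ have mean at least $k/2$, so
\begin{equation}\label{eq:rows}
\sum_i\sigma_i^2\ge Sk^2/4 .
\end{equation}

We claim that for every string $b$, the corner $\{i<b\le j\}$ of $\Theta$ has norm at most $4$. Let $U_\ell$ be the set of strings sharing their first $\ell$ digits with $b$. Every nonzero entry of $\Theta_\ell$ in the corner lies in
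\[
U_\ell\times(U_{\ell-1}\setminus U_\ell)\qquad\text{or}\qquad(U_{\ell-1}\setminus U_\ell)\times U_\ell .
\]
The entries are nonnegative, so it suffices to bound the sum of the restrictions of the $\Theta_\ell$ to these rectangles.

In rectangles of the first kind, divide the rows into $U_\ell\setminus U_{\ell+1}$ and $U_{\ell+1}$. The pieces with rows in $U_\ell\setminus U_{\ell+1}$ occupy disjoint rows and disjoint columns as $\ell$ varies, so their sum has norm at most $1$. A piece with rows in $U_{\ell+1}$ uses one row of the averaging factor and has norm at most $q^{-1/2}$. These pieces occupy disjoint columns, so their sum has norm at most $\sqrt{k/q}\le1$. Rectangles of the second kind are handled in the same way, with rows and columns exchanged. This proves the claim.

\emph{Encoding signs in the profile.} Let $(\xi_i)$ be random signs, and suppose that each column of $\Xi=\operatorname{diag}(\xi)\Theta$ takes at most $M$ values. We build a deterministic matrix $N$ of size $SM$, dividing time into $S$ stages of $M$ steps. The columns of $N$ in stage $j$ list the possible values of column $j$ of $\Xi$, padded with zero columns. Entry $i$ of each listed value is placed in the row of the last step of stage $i$, and all other rows are zero. The matrix $N$ is strictly upper-triangular.

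In each stage $j$, let $w$ equal $1$ at the step that lists the realized column $j$, and $0$ at the other steps. At the last step of stage $i$, the value of $Nw$ is $\xi_i\sigma_i$.

Put $\mu=1/16$ on the support of $w$ and $\mu=0$ elsewhere. If $t$ lies in stage $b$, then up to zero rows and columns, $4\Gamma_tD_\mu^{1/2}$ is a submatrix of the corner of $\Xi$ at $b$. So $\mu$ is admissible, and $0<V(w)\le16S$ for every realization.

Suppose now that, for each $i$, the output of a policy at the last step of stage $i$ is orthogonal in $L^2$ to $\xi_i$. Then $\mathbb E\,\Loss\ge\sum_i\sigma_i^2$. By (\ref{eq:rows}), some realization satisfies
\begin{equation}\label{eq:ratio}
\Loss(w)\ge\frac{k^2}{64}\,V(w).
\end{equation}

\emph{Part (a).} Take $q=k$ and independent uniform signs. A column has at most $k^2$ nonzero entries, so $M=2^{k^2}$ suffices. The disturbances up to the end of stage $i$ depend only on the signs $\xi_{i'}$ with $i'<i$. Hence (\ref{eq:ratio}) holds for every causal policy. Since $SM\le2^{3k^2}$, we can take $k^2$ of order $\ln T$.

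\emph{Part (b).} Let $q$ be the power of $2$ with $k\le q<2k$, and fix a bijection $x\mapsto[x]$ from the digits to the field $\mathbb F_q$. Let $f$ be a uniformly random polynomial over $\mathbb F_q$ in $k+1$ variables, of degree at most $2$ in each variable. Set $\xi_i=\chi(f([i_1],\ldots,[i_{k+1}]))$, where $\chi:\mathbb F_q\to\{\pm1\}$ takes each value equally often.

Column $j$ of $\Xi$ is determined by the restrictions of $f$ to at most $k$ lines. There is one line for each $\ell\le k$ with $j_\ell\ge1$, namely
\[
\bigl\{x:\ x_\ell=[j_\ell-1],\ \ x_r=[j_r]\text{ for }r\notin\{\ell,\ell+1\}\bigr\}.
\]
Each restriction is a univariate polynomial of degree at most $2$, so $M=q^{3k}$ suffices.

We claim that $\xi_i$ is a uniform sign independent of column $j$ whenever $j\le i$. If $j<i$, let $r$ be the first digit at which they differ, so that $i_r>j_r$, and define
\[
f_0(x)=(x_r-[j_r])\prod_{\ell\le\min\{r,k\},\ j_\ell\ge1}(x_\ell-[j_\ell-1]).
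\]
If $j=i$, omit the first factor and take the product over all $\ell\le k$ with $j_\ell\ge1$. In both cases $f_0$ has degree at most $2$ in each variable and is nonzero at $i$. It also vanishes on every line of column $j$: a line whose index $\ell$ occurs in the product annihilates its own factor, and a line with $\ell>r$ annihilates the first factor. Adding an independent uniform multiple of $f_0$ to $f$ preserves the law of $f$, leaves column $j$ unchanged, and makes the value at $i$ uniform. This proves the claim.

The output of an affine policy at the end of stage $i$ is a sum of terms, each depending on a single column $j\le i$. It is therefore orthogonal to $\xi_i$, and (\ref{eq:ratio}) holds. Since $SM\le(2k)^{4k+1}$, we can take $k$ of order $\ln T/\ln\ln T$.

\emph{Part (c).} Let $\eta=4\sqrt\varepsilon\le1$ and
\[
N=\begin{bmatrix}0&\eta&1\\0&0&\eta\\0&0&0\end{bmatrix},\qquad\text{so that}\quad\gamma_*^2=1+\eta^2 .
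\]
The energy guarantee forces $z_0=0$ when $w_0=0$. On the disturbance $(0,\eta,1)$ it then gives
\[
(1+\eta^2)^2+(z_1-\eta)^2\le(1+\varepsilon)(1+\eta^2)^2,
\]
so $z_1\ge\eta-2\sqrt\varepsilon=\eta/2$. By causality, the policy outputs the same $z_1$ on $w=(0,\eta,0)$, and so $\Loss(w)\ge\eta^2/4$. The weight $(\mu_1,\mu_2)=(\eta^{-2},0)$ is admissible, so $0<V(w)\le\eta^4$. The ratio is at least $1/(4\eta^2)=1/(64\varepsilon)$.

\emph{Filters.} Let $N$ be the matrix from part (a) or (b), padded to size $n=T-1$. Let $\gamma_N$ and $V_N$ be its values of $\gamma_*$ and $V$, and put $\beta=\|N\|/\gamma_N$. Take $A_t=I$, $B_0=I$, $B_t=0$ for $t\ge1$, $C_0=L_0=0$, and
\[
C_{t+1}=\beta\,\iota_t^\top,\qquad L_{t+1}=\beta^{-1}\sqrt{1+\beta^2}\;\iota_t^\top N .
\]
Discarding the uninformative time $0$ and shifting indices by one, we find
\[
e=y/\sqrt{1+\beta^2},\qquad \hat s_{nc}=Ne,\qquad \mathcal M\mathcal M^*=\beta^{-2}NN^*\preceq\gamma_N^2I .
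\]
By (\ref{eq:estid}), the regret at $a=0$ is $\|\hat s-Ne\|^2$. The lower bounds above therefore apply with $V_N(e)$. Lemma \ref{lem:benchmark}(a) also gives $\gamma_{opt}\ge\gamma_N$, and hence $I\preceq\mathcal S^*\mathcal S\preceq2I$. By Lemma \ref{lem:benchmark}(b), the function $V$ of Theorem \ref{thm:est} satisfies $V_N\le V\le2V_N$. The bounds thus carry over after halving $c$. \hfill$\blacksquare$

\end{document}
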